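# A fast distributed $O(k)$-approximation of $k$-service assignment

Claude

*Autonomous unpublished manuscript*

**Abstract** In the $k$-SERVICE ASSIGNMENT problem ($k$-SA), a bipartite network connects clients to capacitated servers. A client $c$ yields its profit only if $\kappa(c)\le k$ of its neighbors each set aside its whole demand, and the total profit is to be maximized. Halldórsson, Köhler and Rawitz obtained an expected ratio of $O(k^2)$ in $O(k^2\log^3 n)$ CONGEST rounds, for polynomially bounded profit-to-demand ratios. For any constant $\varepsilon>0$, we give a randomized CONGEST algorithm with expected ratio $(1+\varepsilon)(2k+1)$ that always stops within $O(\log^3(2k)\cdot\log\Delta/\log\log\Delta)$ rounds, where $\Delta$ bounds the degrees. We assume that nodes know the bounds $k$ and $\Delta$, and that servers know the demands and profits of their neighbors. The magnitudes of these numbers are unrestricted. For fixed $k$, the dependence on $\Delta$ is optimal, by the lower bound of Kuhn, Moscibroda and Wattenhofer. We also prove that every algorithm whose running time depends only on $k$ and $\Delta$ has ratio at least $(1/8-o(1))k$, even with unbounded messages and computation.

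## 1 Introduction

The $k$-SERVICE ASSIGNMENT problem ($k$-SA) asks which clients of a network should be served, and by whom. A server $s$ offers capacity $cap(s)$. A client $c$ needs $d(c)$ units of capacity at each of $\kappa(c)\le k$ distinct adjacent servers. It yields profit $p(c)$ if it gets all of this, and nothing otherwise. Applications include placing replicas of files at nearby machines and, when $k=1$, selecting base stations in cellular networks [1]. An instance is *$r$-restricted* if $d(c)\le r\cdot cap(s)$ whenever $c$ and $s$ are adjacent.

Amzallag et al. [1] gave a centralized $\frac{2-r}{1-r}$-approximation for $r$-restricted 1-SA, and Patt-Shamir et al. [24] made it distributed. Halldórsson, Köhler and Rawitz [17] treated general $k$. For $r$-restricted instances their distributed algorithms have ratio $(1+\varepsilon)\frac{k+1-r}{1-r}$, or $(1+\varepsilon)(k+1)$ if capacities are augmented by a factor of $1+r$. Their main theorem gives an expected ratio of $(1+\varepsilon)4k(k+1)$ on general instances.

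These algorithms take $O(k^2\varepsilon^{-2}\log^3 n)$ CONGEST rounds and require known polynomial bounds on the *cost-effectiveness* $p(c)/d(c)$. The general algorithm loses a factor of order $k$ twice: once in a greedy phase, and again when it repairs overloaded servers. We know of no later improvement in this model.

**Our results** We reduce the ratio from quadratic to linear in $k$, and we remove the dependence of the running time on $n$. Our algorithm (Theorem 11) always returns a feasible assignment, has expected ratio $(1+\varepsilon)(2k+1)$, and stops after

$$O\!\left(\varepsilon^{-8}\log^3(k/\varepsilon)\cdot\frac{\log\Delta}{\log\log\Delta}\right)$$

CONGEST rounds. Local computation is polynomial, and cost-effectiveness may be arbitrary. For 1-SA the ratio drops from $8+\varepsilon$ to $3+\varepsilon$.

As in [17], servers know the demands and profits of adjacent clients. Unlike [17], we use known upper bounds $k$ and $\Delta$. If only a polynomial upper bound on $n$ is known, the same ratio is reached in $O(\log^3 n)$ rounds for constant $\varepsilon$ and all $k$ (Corollary 12).

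The algorithm has two parts. The first is a deterministic solver that finds a near-optimal fractional assignment within the above time bound (Theorem 7). The second rounds this assignment in a number of rounds that depends on $\varepsilon$ alone.

Combining the solver with a rounding method of Bansal et al. [2] gives expected ratio $O(k^{1/\lfloor 1/r\rfloor})$ for $r$-restricted instances with known $r$. With augmentation $1+r$, the ratio is $O(k^{1/(\lfloor 1/r\rfloor+1)})$ (Corollary 14). For large $k$ these bounds improve the other two ratios of [17], the first when $r\le 1/2$.

Finally, we show that any algorithm whose running time is independent of $n$ has ratio at least $(1/8-o(1))k$ (Theorem 17). No complexity assumption is needed. Our ratio is thus within a constant factor of the best possible for such algorithms. For fixed $k$ and $\varepsilon$, our running time is optimal in terms of $\Delta$, by [19].

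**Related work** When $\deg(c)=\kappa(c)$ for all clients, $k$-SA is the $k$-HYPERGRAPH DEMAND MATCHING problem. Parekh [23] gave a centralized $2k$-approximation for it. He also showed that the natural linear program has integrality gap at least $2(k-1+1/k)$ when $k-1$ is a prime power. This gap applies to our relaxation as well. Listing all choices of servers as hyperedges, with one extra vertex per client, turns his algorithm into a centralized $(2k+2)$-approximation for $k$-SA with fixed $k$.

Recently, Goemans and Pan [15] obtained a ratio below 3 for demand matching in graphs, and Pan and Goemans [22] studied capacity augmentation. For packing programs with $k$ nonzeros per column, Bansal et al. [2] and Brubach et al. [9] achieved ratios $ek+o(k)$ and $2k+o(k)$. For 1-SA, a ratio below $\frac e{e-1}$ follows from [12]. All of these are centralized results. Lee et al. [20] proved that $k$-SET PACKING, a special case of $k$-SA, is hard to approximate within $k/(12+\varepsilon)$ for large $k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The constant was improved in [26].

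In the distributed setting, $O(\log\Delta/\log\log\Delta)$ rounds suffice for constant approximations of weighted vertex cover [4], weighted matching [3], and weighted vertex cover in hypergraphs of fixed rank [6]. Harris [18] gave fast $O(k)$-approximations for matching in rank-$k$ hypergraphs, with unbounded messages. If computation is unbounded too, packing programs can be approximated within $1+\varepsilon$ in $O(\log n)$ rounds for constant $\varepsilon$ [10]. General distributed solvers for linear programs appear in [8,19], with running times larger than the one sought here.

We use several known ideas. Exponential prices with a rising threshold come from [13,14,25]. Accelerating bids at lightly loaded nodes comes from [4,6]. Separated weight classes appear in [16,21]. Our rounding orients interval conflicts as in [5], and its random recoloring is closely related to that of Bernshteyn et al. [7] for digraphs of bounded out-degree. The lower bound uses the gadget and counting argument of [20].

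The main new ingredient is a bidding rule that handles all $\binom{\deg(c)}{\kappa(c)}$ options of a client at once, with overhead only polylogarithmic in $k$. We also use a random placement of demands that reduces capacity constraints to coloring a sparse digraph.

**Paper organization** Section 2 fixes the problem, the notation and the model. The fractional algorithm is developed in Sect. 3 and rounded in Sect. 4. Section 5 proves the lower bounds.

## 2 Preliminaries

This section defines the problem and its relaxation, and lists what the nodes are assumed to know.

### 2.1 Problem definition

The input is a bipartite graph $G=(C,S,E)$ on $n$ nodes. Each server $s\in S$ has a positive integer $cap(s)$, and each client $c\in C$ has positive integers $d(c)$, $p(c)$ and $\kappa(c)\le k$. A *star* of $c$ is a set of $\kappa(c)$ neighbors of $c$.

A *service assignment* gives one star to each of some clients, which are called *satisfied*. It is *feasible* if, for every server $s$, the clients whose stars contain $s$ have total demand at most $cap(s)$. Let $\mathrm{OPT}$ be the largest total profit of satisfied clients in a feasible assignment. An algorithm has *expected ratio* $\alpha$ if its output is always feasible and has expected profit at least $\mathrm{OPT}/\alpha$.

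### 2.2 Definitions, notation, and assumptions

We write $N(v)$ for the set of neighbors of $v$, and put $\rho(c)\triangleq p(c)/d(c)$ and $\kappa_{\max}\triangleq\max_c\kappa(c)$. Logarithms are binary unless indicated otherwise.

All nodes know $\varepsilon\in(0,1/2]$, the bound $k\ge\kappa_{\max}$, and an upper bound $\Delta\ge\max\{k,16\}$ on the degrees. Both $\Delta$ and $1/\varepsilon$ are $n^{O(1)}$. Each server knows $d(c)$ and $p(c)$ for its neighbors; if these numbers have $O(\log n)$ bits, it learns them in one round.

In $O(1)$ rounds we delete all edges with $d(c)>cap(s)$, and then all clients that have no star. This does not change $\mathrm{OPT}$.

A *fractional assignment* is a pair $(x,y)$ such that

$$0\le x_{cs}\le y_c\le 1,\qquad \sum_{s\in N(c)}x_{cs}=\kappa(c)y_c,\qquad \sum_{c\in N(s)}d(c)x_{cs}\le cap(s)$$

for all edges, clients and servers, respectively. Its *value* is $\sum_c p(c)y_c$. The maximum value is denoted by $\mathrm{LP}$, and clearly $\mathrm{LP}\ge\mathrm{OPT}$. The following fact is standard.

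**Observation 1** *Let $(x,y)$ be a fractional assignment. A client with $y_c>0$ can sample a star that contains each $s\in N(c)$ with probability $x_{cs}/y_c$. Consequently, for any server weights $\pi$, the sum $\sum_s\pi(s)x_{cs}$ is at least $y_c$ times the minimum weight of a star of $c$.*

*Proof* Partition $[0,\kappa(c))$ into half-open intervals of lengths $x_{cs}/y_c\le1$. Draw $z$ uniformly from $[0,1)$, and take the servers whose intervals contain one of $z,z+1,\dots,z+\kappa(c)-1$. The second claim follows by taking the expected weight of this star. □

### 2.3 Execution model

Our algorithms run on $G$ in the synchronous CONGEST model. Nodes have distinct $O(\log n)$-bit identifiers and private randomness, and each edge carries $O(\log n)$ bits per round. At termination every client knows its star, if it has one. The lower bounds hold in the LOCAL model, where messages and computation are unbounded.

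## 3 Distributed fractional algorithm

In this section we compute a fractional assignment of value at least $(1-\varepsilon)\mathrm{LP}$. We first assume that $1\le\rho(c)\le R$ for all clients and a known $R$. This assumption is removed in Sect. 3.3.

Fix an integer $J\ge10$, and let $\eta\triangleq1/J$ and $\lambda\triangleq1+\eta$.

### 3.1 Prices and bids

Every node has a price that grows exponentially with its load. A client buys small fractions of its cheapest stars for as long as they cost less than a threshold, which rises from phase to phase. Its purchases grow geometrically, and they grow much faster at nodes that are receiving little new load.

The number of phases $P$, the number of price levels $L$, and the thresholds $\theta_i$ are given by

$$h\triangleq\left\lceil\log_\lambda\frac{(k+1)R}{\eta}\right\rceil,\quad P\triangleq J(h+1),\quad L\triangleq P+h+1=\lambda P,\quad \theta_i\triangleq\frac{(k+1)\lambda^i}{\eta}.$$

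The sizes of purchases are governed by

$$\gamma\triangleq\frac1{4L},\qquad \beta\triangleq\frac{\gamma}{2L\Delta},\qquad K\triangleq\left\lceil(\log\Delta)^{1/3}\right\rceil\ge 2.$$

Finally, let $Q\triangleq\Delta/\beta=8L^2\Delta^2$ and

$$\tau\triangleq1+\left\lceil\min\{8L\ln Q,\ \log_KQ+8kKL\}\right\rceil.$$

Each node $v$, whether client or server, keeps a nondecreasing number $load(v)$, initially 0. Its *level* is $\lfloor L\cdot load(v)\rfloor$, and its *price* is $\pi(v)\triangleq\lambda^{\lfloor L\cdot load(v)\rfloor}$. It also keeps a *multiplier* $\mu(v)\in\{1+\gamma,K\}$, initially $K$. For a client $c$, put $cap(c)\triangleq d(c)$ and

$$cost(c)\triangleq\pi(c)+\min_{Z\text{ a star of }c}\ \sum_{s\in Z}\pi(s).$$

In an iteration of phase $i$, client $c$ is *active* if $cost(c)\le\theta_i\rho(c)$ at the start of the iteration.

The *pivot* of $c$ is the $\kappa(c)$-th smallest level among its neighbors. Let $F$ be the set of neighbors whose level is below the pivot, and $T$ the set of those whose level equals it. Put $m\triangleq\kappa(c)-|F|$, so that $1\le m\le|T|$. The cheapest stars of $c$ consist of $F$ and any $m$ members of $T$.

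An *epoch* of $c$ is a maximal run of consecutive iterations, within one phase, in which $c$ is active and its pivot does not change. Costs and pivots never decrease. Hence every epoch begins either with a new phase or with a rise of the pivot.

An active client makes a *bid* $(u,\xi)$, where $u$ is added to $y_c$ and $\xi_s$ is added to $x_{cs}$. Algorithm **Bid** (Algorithm 1) computes it from the previous bid $(u^\circ,\xi^\circ)$. Algorithm **Price** (Algorithm 2) is the main loop.

---

**Alg. 1 Bid**$(c)$

1. **if** this is the first iteration of an epoch **then**
2. &emsp; $u\leftarrow\beta$; $\ \xi_s\leftarrow m\beta/|T|$ for $s\in T$
3. **else**
4. &emsp; $g\leftarrow\min\{\mu(v):v\in F\cup\{c\}\}$
5. &emsp; $w_s\leftarrow\min\{g,\mu(s)\}\cdot\xi_s^\circ$ for $s\in T$
6. &emsp; $u\leftarrow\max\{z\ge0:\sum_{s\in T}\min\{z,w_s\}\ge mz\}$
7. &emsp; $\xi_s\leftarrow\min\{u,w_s\}$ for $s\in T$
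8. **end if**
9. $\xi_s\leftarrow u$ for $s\in F$; $\ \xi_s\leftarrow0$ for $s\notin F\cup T$

---

**Alg. 2 Price**

1. $x\leftarrow0$; $\ y\leftarrow0$
2. **for** phase $i=1,\dots,P$, repeat the following iteration $J\tau+1$ times:
3. &emsp; Each server sends its level and multiplier to its neighbors.
4. &emsp; Each active client $c$ runs **Bid**$(c)$, adds $u$ to $y_c$, and adds $\xi_s$ to each $x_{cs}$. Inactive clients bid zero.
5. &emsp; If $\xi_s>0$, then $c$ rounds it up to an integer power $\hat\xi_{cs}$ of $\lambda$ and sends the exponent to $s$. Otherwise $\hat\xi_{cs}=0$.
6. &emsp; Each client sets $\hat b(c)\leftarrow u$. Each server sets $\hat b(s)\leftarrow\sum_c d(c)\hat\xi_{cs}/cap(s)$.
7. &emsp; Each node $v$ adds $\hat b(v)$ to $load(v)$. It sets $\mu(v)\leftarrow K$ if $\hat b(v)\le\gamma/K$, and $\mu(v)\leftarrow1+\gamma$ otherwise.

---

Let $b(v)$ be defined like $\hat b(v)$, but with unrounded bids. Then $b(v)\le\hat b(v)\le\lambda b(v)$.

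### 3.2 Analysis of Price

The first lemma shows that bids respect every multiplier, and that the smallest bid on each surviving star nevertheless grows.

**Lemma 2** *Every bid of an active client $c$ satisfies $\sum_s\xi_s=\kappa(c)u$, and $\beta/\Delta\le\xi_s\le u$ for $s\in F\cup T$. If the bid is not the first of its epoch, then:*

*(a) $u\le\mu(c)u^\circ$, and $\xi_s\le\mu(s)\xi^\circ_s$ for all $s\in N(c)$;*

*(b) for every star $Z\subseteq F\cup T$ we have $\min_{s\in Z}\xi_s\ge g_Z\min_{s\in Z}\xi_s^\circ$, where $g_Z\triangleq\min\{\mu(v):v\in Z\cup F\cup\{c\}\}$.*

*Proof* We use induction along the epoch. The claims are immediate for the first bid.

For a later bid, continuity implies that the inequality in line 6 is tight at $z=u$. Thus $\sum_{s\in T}\xi_s=mu$, and so $\sum_s\xi_s=\kappa(c)u$. Clearly $\xi_s\le u$.

During an epoch the sets $F$ and $F\cup T$ can only shrink. Hence $\xi_s^\circ=u^\circ$ for all $s$ in the current $F$, and

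$$\sum_{s\in T}\xi_s^\circ\le\kappa(c)u^\circ-|F|u^\circ=mu^\circ.$$

It follows that $mu\le\sum_{s\in T}w_s\le gmu^\circ$, that is, $u\le gu^\circ$. This proves (a) for $c$ and for the servers in $F$. For $s\in T$ we have $\xi_s\le w_s\le\mu(s)\xi_s^\circ$, and all other entries are zero.

For (b), let $z\triangleq g_Z\min_{s\in Z}\xi_s^\circ$. The set $Z\cap T$ has at least $m$ members, and each of them has $w_s\ge z$. So $z$ satisfies the inequality in line 6, and $u\ge z$. Therefore $\xi_s\ge z$ for all $s\in Z$.

Finally, each $s\in F\cup T$ lies in some star $Z\subseteq F\cup T$. Since $g_Z\ge1$, part (b) preserves the lower bound $\beta/\Delta$. □

**Lemma 3** *In every iteration and at every node $v$, we have $\hat b(v)\le1/L$, and $load(v)<1$ after the update. In particular, **Price** returns a fractional assignment.*

*Proof* Fix $v$. Let $b_t$ be the value of $b(v)$ in iteration $t$, and let $f_t$ be the part of $b_t$ that comes from first bids of epochs. We claim that

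$$b_t\le\gamma+\gamma\sum_{j<t}b_j+\sum_{j\le t}f_j.\tag{1}$$

For $t=1$ this holds because $b_1=f_1$. By Lemma 2(a), $b_{t+1}\le\mu b_t+f_{t+1}$, where $\mu$ is the multiplier that $v$ sets in iteration $t$. If $\mu=K$, then $\mu b_t\le\gamma$. Otherwise $\mu b_t=b_t+\gamma b_t$. In both cases (1) carries over to $t+1$.

Now suppose that the lemma holds for all nodes before iteration $t$. All pivots so far lie in $\{0,\dots,L-1\}$. So each client has started at most $P+L\le2L$ epochs, up to and including iteration $t$. A first bid contributes at most $\beta$ to $b(v)$, since $d(c)\le cap(s)$ on every edge. Hence $\sum_{j\le t}f_j\le2L\Delta\beta=\gamma$.

Also $\sum_{j<t}b_j\le load(v)<1$. By (1), $b_t\le3\gamma$, and so $\hat b(v)\le3\lambda\gamma\le1/L$.

If $b_t>0$, then $v$ is an active client $c$, or it belongs to a cheapest star of such a client. Thus

$$\pi(v)<cost(c)\le\theta_PR\le\lambda^{P+h}=\lambda^{L-1}.$$

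So $load(v)<(L-1)/L$ before the update, and $load(v)<1$ after it.

The bounds on the loads give $y_c\le1$ and the capacity constraints. The other constraints hold for each bid by Lemma 2, and hence for the sum of the bids. □

**Lemma 4** *An epoch has at most $\tau$ iterations.*

*Proof* Consider an epoch of $c$. Let $F_1$ be the set $F$ in its first iteration, and let $Z$ be a star contained in $F\cup T$ in its last iteration. Then $Z\subseteq F\cup T$ and $F\subseteq F_1$ throughout the epoch. The set $W\triangleq Z\cup F_1\cup\{c\}$ has at most $2k$ members.

The quantity $\min_{s\in Z}\xi_s$ starts at $1/Q$ or more, and it never exceeds 1. By Lemma 2(b), each later iteration multiplies it by at least $\min_{v\in W}\mu(v)\ge1+\gamma$. Hence there are at most $\ln Q/\ln(1+\gamma)\le8L\ln Q$ later iterations.

For the second bound, at most $\log_KQ$ later iterations can have $\mu(v)=K$ for all $v\in W$. A node sets its multiplier to $1+\gamma$ only when its load grows by more than $\gamma/K$. By Lemma 3, this happens at most $K/\gamma=4KL$ times per node. So at most $8kKL$ other later iterations remain. □

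**Lemma 5** *The output of **Price** has value at least $(1-6\eta)\mathrm{LP}$.*

*Proof* Let $A_i$ be the value gained in phase $i$, and let $A\triangleq\sum_iA_i$. Define

$$\Phi\triangleq\sum_{v\in C\cup S}cap(v)\left(\lambda^{L\cdot load(v)}-1\right),$$

and let $\Phi_i$ be its value after phase $i$. We bound $\sum_i\Phi_i/\theta_i$ from both sides.

By convexity, $\lambda^z-1\le\eta z$ for $z\in[0,1]$. Also $\lambda^{L\cdot load(v)}\le\lambda\pi(v)$. By Lemma 3, one iteration therefore increases $\Phi$ by at most

$$\eta\lambda^2L\sum_v cap(v)\pi(v)b(v)=\eta\lambda^2L\sum_c d(c)\,u_c\,cost(c),$$

where $u_c$ is the first component of the bid of $c$. The equality holds because the bid puts $u_c$ on each member of $F$ and a total of $mu_c$ on $T$.

In phase $j$, active clients have $d(c)\,cost(c)\le\theta_jp(c)$. Hence $\Phi_i\le\eta\lambda^2L\sum_{j\le i}\theta_jA_j$, and

$$\sum_{i=1}^P\frac{\Phi_i}{\theta_i}\le\eta\lambda^2L\sum_jA_j\sum_{i\ge j}\lambda^{j-i}\le\lambda^3LA.\tag{2}$$

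Say that $c$ *finishes* phase $i$ if $cost(c)>\theta_i\rho(c)$ at the end of that phase. If it does not, then it was active in all $J\tau+1$ iterations. By Lemma 4, its pivot then rose at least $J$ times during the phase. The pivot rises fewer than $L$ times overall, so each client finishes at least $P-\eta L$ phases.

Let $(x^*,y^*)$ be an optimal fractional assignment. Use its feasibility and Observation 1, with the prices at the end of phase $i$, to obtain

$$\Phi_i\ge\sum_v cap(v)(\pi(v)-1)\ge\sum_c d(c)y_c^*\bigl(cost(c)-\kappa(c)-1\bigr).$$

Every term on the right is nonnegative. Moreover, $\kappa(c)+1\le\eta\theta_i\le\eta\theta_i\rho(c)$. So the term of a client that finishes phase $i$ is at least $(1-\eta)\theta_ip(c)y^*_c$. Summing over the phases gives

$$\sum_{i=1}^P\frac{\Phi_i}{\theta_i}\ge(1-\eta)(P-\eta L)\,\mathrm{LP}.\tag{3}$$

Since $P/L=1/\lambda\ge1-\eta$, inequalities (2) and (3) yield $A\ge(1-\eta)^4(1-2\eta)\mathrm{LP}\ge(1-6\eta)\mathrm{LP}$. □

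### 3.3 Client classification

We now allow arbitrary cost-effectiveness. Let $B\triangleq4k/\eta^2$ and $R\triangleq B^J$. For a *shift* $a\in\{0,\dots,J-1\}$ and an integer $j$, define the *group*

$$C[a,j]\triangleq\{c\in C:\ a+jJ<\lfloor\log_B\rho(c)\rfloor<a+(j+1)J\}.$$

Each client belongs to a group for all shifts but one. After the profits in $C[a,j]$ are divided by $B^{a+jJ}$, the group satisfies $1\le\rho(c)\le R$.

For a fixed shift, all groups can run **Price** at the same time, each with the full capacities. A server $s$ keeps a separate state, with load $load_j(s)$, for each group that meets $N(s)$. There is no extra congestion, because each edge serves at most one group. Algorithm **Fractional** (Algorithm 3) then merges the results.

---

**Alg. 3 Fractional**

1. **for** $a=0,\dots,J-1$ **do**
2. &emsp; Run **Price** on all groups $C[a,j]$. Let $(x,y)$ be the union of the outputs, with zeros for clients in no group.
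3. &emsp; Each server $s$ *cuts* its edges to $C[a,j]$ if $\sum_{j'>j}load_{j'}(s)>\eta$.
4. &emsp; Each client sets $y'_c\leftarrow\max\{0,\ y_c-\sum_{s:\,(c,s)\text{ cut}}x_{cs}\}$.
5. &emsp; It sets $x'_{cs}\leftarrow0$ on cut edges and $x'_{cs}\leftarrow\min\{y'_c,x_{cs}\}$ on the others. It then scales these numbers down so that they sum to $\kappa(c)y_c'$.
6. &emsp; $(x^a,y^a)\leftarrow(x',y')/\lambda$
7. **end for**
8. **return** $\frac1J\sum_a(x^a,y^a)$

---

Cuts apply only to the current shift.

**Lemma 6** *For every shift $a$, the pair $(x^a,y^a)$ is a fractional assignment of value at least $(1-2\eta)\sum_cp(c)y_c$, where $y$ is computed in line 2.*

*Proof* We first check that the scaling in line 5 is possible, namely that the numbers sum to at least $\kappa(c)y_c'$ beforehand. Assume $y_c'>0$, and put $z\triangleq y_c-y_c'$. Let $i$ be the number of uncut edges at $c$ with $x_{cs}>y'_c$. If $i\ge\kappa(c)$, we are done. Otherwise the sum is at least

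$$iy'_c+(\kappa(c)-i)y_c-z\ \ge\ iy_c'+(\kappa(c)-i)(y_c-z)=\kappa(c)y_c'.$$

Next, fix a server $s$, and consider the lowest group with an uncut edge at $s$, if there is one. This group uses at most $cap(s)$. All higher groups together use at most $\eta\cdot cap(s)$. Division by $\lambda$ therefore restores the capacity constraint.

It remains to bound the loss. Put $U_j\triangleq B^{a+(j+1)J}$. Clients in group $j$ have $\rho(c)<U_j$, and clients in higher groups have $\rho(c)\ge BU_j$. Suppose that $s$ cuts some edge, and let $j$ be the highest group with a cut edge at $s$. Then

$$\sum_{c:\,(c,s)\text{ cut}}p(c)x_{cs}\le cap(s)\sum_{j'\le j}U_{j'}\le2U_j\,cap(s).$$

Recorded loads exceed actual ones by a factor of at most $\lambda\le2$. So the groups above $j$ use at least $\eta\cdot cap(s)/2$, and

$$\sum_{c\in N(s)}p(c)x_{cs}\ge\frac{\eta B}{2}\,U_j\,cap(s)=\frac{2k}{\eta}\,U_j\,cap(s).$$

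Summing over the servers, the value lost in line 4 is at most

$$\frac\eta k\sum_s\sum_{c\in N(s)}p(c)x_{cs}\le\eta\sum_cp(c)y_c.$$

The lemma follows from $(1-\eta)/\lambda\ge1-2\eta$. □

To state the running time, define

$$\mathcal T(k,\Delta,\varepsilon)\triangleq\varepsilon^{-8}\log^2\frac k\varepsilon\cdot\min\left\{\log\frac\Delta\varepsilon,\ \ \log\frac k\varepsilon\cdot\frac{\log\Delta}{\log\log\Delta}\right\}.$$

**Theorem 7** *Under the assumptions of Sect. 2.2, a fractional assignment of value at least $(1-\varepsilon)\mathrm{LP}$ can be computed deterministically in $O(\mathcal T(k,\Delta,\varepsilon))$ CONGEST rounds, with polynomial local computation.*

*Proof* Run **Fractional** with $J=\lceil9/\varepsilon\rceil$. The output is feasible by convexity. An optimal fractional assignment remains feasible when restricted to a group, and each client is left out by only one shift. Thus the sum of the fractional optima of the groups, averaged over the shifts, is at least $(1-\eta)\mathrm{LP}$. By Lemmas 5 and 6, the output has value at least $(1-9\eta)\mathrm{LP}$.

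The number of rounds is $O(J\cdot P\cdot J\tau)=O(\varepsilon^{-2}L\tau)$. Since $R=B^J$, we have $L=O(\varepsilon^{-3}\log(k/\varepsilon))$ and $\log(kL)=O(\log(k/\varepsilon))$. The first term in the definition of $\tau$ gives $\tau=O(L\log(\Delta/\varepsilon))$. We claim that also

$$\tau=O\!\left(L\log(kL)\cdot\frac{\log\Delta}{\log\log\Delta}\right).$$

If $kL\le(\log\Delta)^{1/3}$, then $\log_KQ+8kKL=O(\log\Delta/\log\log\Delta)$. Otherwise $\log\log\Delta<3\log(kL)$, and the claim follows from $8L\ln Q=O(L\log L+L\log\Delta)$. The two estimates of $\tau$ give the stated time.

A message contains a level, a flag, or the exponent of a rounded bid. Positive bids lie in $[1/Q,1]$, so $O(\log n)$ bits suffice.

Line 6 of **Bid** is solved by sorting. Its solution is a sum of some of the $w_s$, divided by a positive integer that is at most $k$. A common denominator of a client's bid therefore grows by a factor of at most $4Lk$ per iteration, and all numbers have polynomial length. □

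## 4 Distributed rounding

In this section we turn a fractional assignment $(x,y)$ into a feasible service assignment. We obtain (i) ratio $(1+\varepsilon)(2k+1)$ for general instances, and (ii) smaller ratios, when $k$ is large, for instances with small demands or augmented capacities.

For (i), each client creates random candidate requests, called *tokens*. We color almost all tokens so that each color class is feasible, and keep one class. Again $J\ge10$ is an integer and $\eta=1/J$. The number of colors is $M\triangleq J^3$.

### 4.1 The conflict digraph

Let $k(c)$ be the maximum of $\kappa(c')$ over all clients $c'$ that share a server with $c$, including $c$ itself. This number is found in two rounds.

Client $c$ has $M$ *slots*. Each slot becomes a token independently with probability

$$\frac{(1-4\eta)\,y_c}{2k(c)+1}.$$

A token $t$ of $c$ draws a star $\sigma(t)$ as in Observation 1. We view the capacity of a server $s$ as the cycle $\mathbb Z_{cap(s)}$. At every $s\in\sigma(t)$, the token receives an *arc* of $d(c)$ consecutive residues, with a uniformly random starting point. All these choices are independent.

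The *conflict digraph* has the tokens as vertices, and two kinds of edges:

- Any two tokens of one client are joined by an edge, directed by a fair coin.
- For tokens $t,t'$ of different clients, there is an edge $t\to t'$ if, at some common server, the arc of $t'$ contains the starting point of the arc of $t$.

**Observation 8** *The stars of an independent set of tokens form a feasible service assignment.*

*Proof* The set contains at most one token per client. If two arcs of a cycle meet, then one contains the starting point of the other. Hence the arcs at each server $s$ are disjoint, and their lengths sum to at most $cap(s)$. □

A token is *crowded* if it has more than $(\frac12-\eta)M$ out-neighbors.

**Lemma 9** *Given that a slot becomes a token, it is crowded with probability at most $\eta$.*

*Proof* Let $t$ be the token and $c$ its client. Condition also on the star and the arcs of $t$. The out-degree of $t$ is then a sum of independent indicators, one for each other slot.

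Every client $c'$ adjacent to a server of $\sigma(t)$ has $k(c')\ge\kappa(c)$. An arc of $c'$ at $s$ covers a given residue with probability $d(c')/cap(s)$. The expected out-degree is therefore at most

$$\frac{(1-4\eta)M}{2\kappa(c)+1}\left(\frac{y_c}2+\sum_{s\in\sigma(t)}\sum_{c'\in N(s)}\frac{d(c')x_{c's}}{cap(s)}\right)\le\frac{(1-4\eta)M}{2\kappa(c)+1}\left(\frac12+\kappa(c)\right)=\left(\frac12-2\eta\right)M.$$

The variance is at most $M$. By Chebyshev's inequality, $t$ is crowded with probability at most $M/(\eta M)^2=\eta$. □

### 4.2 Coloring the tokens

Algorithm **Round** (Algorithm 4) colors the tokens that are not crowded. A token avoids only the colors of its out-neighbors, so large in-degrees do no harm.

---

**Alg. 4 Round**$(x,y)$

1. Build the conflict digraph and delete all crowded tokens. The other tokens start uncolored.
2. **repeat** the following step $\lceil J\ln J\rceil$ times:
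3. &emsp; Each uncolored token independently picks a uniformly random color from $\{1,\dots,M\}$, among those not held by an out-neighbor at the start of the step.
4. &emsp; Each token whose color, old or new, was just picked by an out-neighbor becomes uncolored.
5. **end repeat**
6. **return** the stars of the tokens of color 1

---

**Lemma 10** ***Round** takes $O(\eta^{-7}\log(1/\eta))$ rounds and always returns a feasible service assignment. Each client $c$ is satisfied with probability at least $(1-6\eta)y_c/(2k(c)+1)$.*

*Proof* We claim that the partial coloring is proper after every step. Suppose that $t\to t'$, and that both tokens end a step with the same color. By line 4, $t'$ did not pick this color during the step, so it held the color at the start. By line 3, $t$ did not pick it during the step either. The conflict thus existed before the step, and the claim follows by induction. Observation 8 now gives feasibility.

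Fix the digraph that remains after line 1. Let $q_i$ be the maximum, over its tokens, of the probability of being uncolored after $i$ steps. A token $t$ ends a step uncolored only if some out-neighbor $t'$ began the step uncolored and picked the color of $t$. Given the state at the start of the step, $t'$ picks independently of $t$, from at least $M/2$ colors. Hence

$$q_{i+1}\le\left(\frac12-\eta\right)M\cdot\frac{2}{M}\cdot q_i=(1-2\eta)q_i.$$

At the end, each remaining token is therefore colored with probability at least $1-\eta$. By symmetry among the colors, it has color 1 with probability at least $(1-\eta)/M$.

At most one token of $c$ has color 1. Summing over the slots of $c$ and using Lemma 9, we find that $c$ is satisfied with probability at least

$$M\cdot\frac{(1-4\eta)y_c}{2k(c)+1}\cdot\frac{(1-\eta)^2}{M}\ge\frac{(1-6\eta)y_c}{2k(c)+1}.$$

For the implementation, a token is named by its client's identifier and its slot number. Each client tells each neighbor which of its tokens use that server, and the server draws the arcs. For each token, the server returns the names of the out-neighbors that arise there. If there are more than $M$ of them, it reports instead that the token is crowded. The client removes duplicates and deletes its crowded tokens.

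Colors are afterwards relayed through the servers in the same way. An edge serves at most $M$ tokens, each with at most $M$ reported out-neighbors. So the construction and each step take $O(M^2)=O(\eta^{-6})$ rounds. □

We can now prove the main result.

**Theorem 11** *Suppose that the nodes know $k$, $\Delta$ and $\varepsilon$, and that servers know the demands and profits of adjacent clients, as in Sect. 2.2. Then $k$-SA has a randomized CONGEST algorithm with expected ratio*

$$(1+\varepsilon)(2\kappa_{\max}+1)\le(1+\varepsilon)(2k+1).$$

*It uses polynomial local computation and always stops within*

$$O(\mathcal T(k,\Delta,\varepsilon))\subseteq O\!\left(\varepsilon^{-8}\log^3(k/\varepsilon)\cdot\frac{\log\Delta}{\log\log\Delta}\right)$$

*rounds.*

*Proof* Apply Theorem 7 with accuracy $\varepsilon/4$, and then run **Round** with $J=\lceil24/\varepsilon\rceil$. Since $k(c)\le\kappa_{\max}$, Lemma 10 shows that the expected profit is at least

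$$\frac{(1-\varepsilon/4)^2\,\mathrm{LP}}{2\kappa_{\max}+1}\ge\frac{\mathrm{OPT}}{(1+\varepsilon)(2\kappa_{\max}+1)}.$$

The time bound of Theorem 7 dominates that of Lemma 10. □

The ratio depends on $\kappa_{\max}$ and not on the known bound $k$. We may therefore use a polynomial upper bound on $n$ for both $k$ and $\Delta$. The first term of the minimum in $\mathcal T$ then gives the following.

**Corollary 12** *Let $\varepsilon>0$ be a constant. If the nodes know a polynomial upper bound on $n$ in place of $k$ and $\Delta$, then the ratio of Theorem 11 is achieved in $O(\log^3n)$ rounds.*

### 4.3 Restricted instances

For small demands we use the alteration scheme of Bansal et al. [2], who proved a bound of the following form for packing programs. We include a short proof that covers the choice of stars.

**Lemma 13** *Suppose that $d(c)\le cap(s)/\ell$ on all edges, for a known integer $\ell\ge1$, and let $\alpha\triangleq\lceil2e(2k)^{1/\ell}\rceil$. In $O(1)$ rounds, $(x,y)$ can be rounded to a feasible assignment that satisfies each client $c$ with probability at least $y_c/(2\alpha)$.*

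*Proof* Independently, each client $c$ *proposes* with probability $y_c/\alpha$ to a star drawn as in Observation 1. A server sorts its proposers by nonincreasing demand, breaking ties by identifier, and accepts the longest prefix that fits. A client is satisfied if its whole star accepts it. The result is feasible.

Condition on $c$ proposing to a given star, and let $s$ belong to this star. Write $a_{c'}\triangleq d(c')/cap(s)$, and let $X$ be the set of proposers that precede $c$ at $s$. Define

$$\Gamma\triangleq\sum a_{c_1}\cdots a_{c_\ell},$$

where the sum is over ordered $\ell$-tuples of distinct members of $X$. Independence and the capacity constraint give $\mathbb E[\Gamma]\le\alpha^{-\ell}$.

Suppose that $s$ rejects $c$. Then the members of $X$ have sizes in $[a_c,1/\ell]$ and total size above $1-a_c$. After any $i<\ell$ members are removed, the remaining size exceeds $(\ell-i)/\ell-a_c\ge0$. Some member thus remains, so the remaining size is also at least $a_c$. Averaging the two bounds shows that it is at least $(\ell-i)/(2\ell)$. Hence

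$$\Gamma\ge\frac{\ell!}{(2\ell)^\ell}\ge(2e)^{-\ell}.$$

By Markov's inequality, $s$ rejects $c$ with probability at most $(2e/\alpha)^\ell\le1/(2k)$. A union bound over the star completes the proof. □

**Corollary 14** *Under the assumptions of Sect. 2.2, and with $r\in(0,1]$ known, $r$-restricted $k$-SA has a CONGEST algorithm with expected ratio $O(k^{1/\lfloor1/r\rfloor})$. If the algorithm may use $1+r$ times each capacity, the ratio is $O(k^{1/(\lfloor1/r\rfloor+1)})$. In both cases the number of rounds is $O(\log^3(2k)\cdot\log\Delta/\log\log\Delta)$.*

*Proof* Apply Theorem 7 with $\varepsilon=1/2$, and then Lemma 13 with $\ell=\lfloor1/r\rfloor$. With augmented capacities, every demand is at most an $\frac r{1+r}$-fraction of each adjacent capacity. The lemma, whose proof does not need integral capacities, then applies with $\ell=\lfloor1/r\rfloor+1$. □

## 5 Lower bounds

In this section we show that fast algorithms must lose a factor of $\Omega(k)$, and that our dependence on $\Delta$ is optimal for fixed $k$. All demands, profits and capacities below equal 1.

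For the first bound we build two instances that look the same locally but have very different optima. We use the affine gadget of Lee et al. [20] on top of a graph of large girth. The constant $1/8$ also appears in [20], as a hardness factor conditional on a stronger inapproximability result for constraint satisfaction.

Fix a prime $q\ge3$ and an integer $t\ge1$. Erdős and Sachs [11] proved that for all $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ on $D^{O(g)}$ vertices. Take $D=4q$ and $g=2t+2$, and pass to the bipartite double cover. Split each vertex on one side into 4 vertices of degree $q$, and each vertex on the other side into $q$ vertices of degree 4. Neither operation decreases the girth.

We obtain a bipartite graph $H$ with $q^{O(t)}$ vertices and sides $X$ and $Y$. Vertices of $X$ have degree $q$, vertices of $Y$ have degree 4, and $|Y|=q|X|/4$. For each $v\in X$, fix a bijection $\iota_v:N_H(v)\to\mathbb F_q$.

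Given a label $\omega_{fv}\in\mathbb F_q$ for each edge of $H$, where $f\in Y$ and $v\in X$, define an instance $G_\omega$ as follows. The clients are the pairs $(f,a)\in Y\times\mathbb F_q$, and the servers are the triples $(v,i,j)\in X\times\mathbb F_q^2$. They are adjacent if

$$v\in N_H(f)\quad\text{and}\quad j=(a+\omega_{fv})\,i+\iota_v(f).$$

Each client requires all of its $4q$ neighbors. Thus, in the plane $\mathbb F_q^2$ of each $v\in N_H(f)$, client $(f,a)$ occupies a line of slope $a+\omega_{fv}$. Servers have degree $q$. Let $G_0$ be the instance in which all labels are zero.

**Lemma 15** *Let $\nu\triangleq\frac12(1+1/\ln q)$. Then $\mathrm{OPT}(G_0)\ge q|X|/4$, and there is a labeling $\omega$ with $\mathrm{OPT}(G_\omega)<\nu|X|$.*

*Proof* In $G_0$, the clients $(f,0)$ occupy distinct parallel lines in every plane. All $|Y|$ of them can be satisfied together.

Now choose $\omega$ uniformly at random. Say that $z\in\mathbb F_q^X$ *agrees* with $f\in Y$ if $z_v-\omega_{fv}$ is the same for all four $v\in N_H(f)$. For fixed $z$ this has probability $q^{-3}$, independently for different $f$.

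Lines of different slopes meet. So a feasible assignment uses at most one slope $z_v$ in each plane, and at most one client for each $f$. Hence some $z$ agrees with at least $\mathrm{OPT}(G_\omega)$ vertices of $Y$.

Let $m\triangleq\lceil\nu|X|\rceil$ and $\nu'\triangleq m/|X|\in[\nu,1]$. The probability that some $z$ agrees with at least $m$ vertices is at most

$$q^{|X|}\left(\frac{e|Y|}{m}\right)^mq^{-3m}=\left[\left(\frac e{4\nu'}\right)^{\nu'}q^{1-2\nu'}\right]^{|X|}\le\left[\frac e2\cdot\frac1e\right]^{|X|}<1.$$

Therefore some labeling has $\mathrm{OPT}(G_\omega)\le m-1<\nu|X|$. □

**Lemma 16** *With uniformly random identifiers and port numbers, a $t$-round LOCAL algorithm has the same expected profit on $G_0$ and on every $G_\omega$.*

*Proof* The instances have the same size and degree bounds. It therefore suffices to show that each client has isomorphic rooted radius-$t$ neighborhoods in the two instances.

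Fix a client $(f_0,a_0)$. The vertices within distance $t$ of $f_0$ induce a tree in $H$. On this tree we can choose values $\varphi(\cdot)\in\mathbb F_q$ with $\varphi(f_0)=0$, and with $\varphi(v)-\varphi(f)=\omega_{fv}$ on every edge. For nodes whose first coordinate lies in the tree, consider the bijection

$$(f,a)\mapsto(f,\ a+\varphi(f)),\qquad (v,i,j)\mapsto(v,\ i,\ j+\varphi(v)\,i).$$

For $v\in N_H(f)$, the images of $(f,a)$ and $(v,i,j)$ are adjacent in $G_\omega$ exactly when

$$j+\varphi(v)i=(a+\varphi(v))i+\iota_v(f).$$

This is the condition for adjacency in $G_0$. The bijection fixes $(f_0,a_0)$. In either instance, every node within distance $t$ of this client has its first coordinate in the tree. The lemma follows. □

**Theorem 17** *Let $q\ge3$ be a prime, $k\ge4q$, and $t\ge1$. On $k$-SA instances with maximum degree $4q$ and $q^{O(t)}$ nodes, every $t$-round LOCAL algorithm has expected ratio at least*

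$$\frac{q}{2(1+1/\ln q)}.$$

*In particular, an algorithm that takes $o(\log n)$ rounds for fixed $k$ and $\Delta$ has expected ratio at least $(1/8-o(1))k$ as $k\to\infty$.*

*Proof* Take $\omega$ from Lemma 15. The algorithm always earns less than $\nu|X|$ on $G_\omega$. By Lemma 16, for some choice of identifiers and ports it earns less than $\nu|X|$ in expectation on $G_0$. Its ratio is thus at least $q/(4\nu)$, which is the stated bound.

For the last claim, let $q$ be the largest prime that is at most $k/4$. The prime number theorem gives $q=(1-o(1))k/4$. Since $\log n=O(t\log q)$, the algorithm stops within $t$ rounds on these instances once $t$ is large enough. □

The bound on the time follows from a result of Kuhn et al. [19, Sect. 4.2]. They showed that a constant expected ratio for maximum fractional matching requires $\Omega(\log\Delta/\log\log\Delta)$ LOCAL rounds in the worst case, even with randomization.

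**Corollary 18** *For every fixed $k\ge1$, a constant expected ratio for $k$-SA requires $\Omega(\log\Delta/\log\log\Delta)$ LOCAL rounds in the worst case.*

*Proof* Given a graph, let each vertex simulate one client, with $\kappa=1$, and one server. Join the client of $u$ to the server of $v$ whenever $u$ and $v$ are adjacent. Service assignments are then the matchings of the bipartite double cover.

Every fractional matching of the graph lifts to one of twice the value in the cover. As the cover is bipartite, $\mathrm{OPT}$ is at least twice the fractional matching number of the graph. Conversely, given an assignment, give each edge of the graph weight $1/2$ for each of its copies that is used. This yields a fractional matching whose value is half the profit. The reduction preserves the ratio, the maximum degree and the number of rounds. □

## References

1. Amzallag, D., Bar-Yehuda, R., Raz, D., Scalosub, G.: Cell selection in 4G cellular networks. IEEE Trans. Mobile Comput. **12**(7), 1443–1455 (2013)
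2. Bansal, N., Korula, N., Nagarajan, V., Srinivasan, A.: Solving packing integer programs via randomized rounding with alterations. Theory Comput. **8**, 533–565 (2012)
3. Bar-Yehuda, R., Censor-Hillel, K., Ghaffari, M., Schwartzman, G.: Distributed approximation of maximum independent set and maximum matching. In: PODC (2017)
4. Bar-Yehuda, R., Censor-Hillel, K., Schwartzman, G.: A distributed $(2+\varepsilon)$-approximation for vertex cover in $O(\log\Delta/\varepsilon\log\log\Delta)$ rounds. J. ACM **64**(3) (2017)
5. Bar-Yehuda, R., Halldórsson, M.M., Naor, J., Shachnai, H., Shapira, I.: Scheduling split intervals. SIAM J. Comput. **36**(1), 1–15 (2006)
6. Ben-Basat, R., Even, G., Kawarabayashi, K., Schwartzman, G.: Optimal distributed covering algorithms. In: DISC (2019)
7. Bernshteyn, A., Hou, E., Shinko, F., Weilacher, F.: Randomized Borel $(2d+1)$-coloring of digraphs. arXiv:2609.21286 (2026)
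8. Bernstein, A., Gupta, A., Wang, Z.: Distributed load balancing on unrelated machines. arXiv:2607.10075 (2026)
9. Brubach, B., Sankararaman, K.A., Srinivasan, A., Xu, P.: Algorithms to approximate column-sparse packing problems. In: SODA (2018)
10. Chang, Y.-J., Li, Z.: The complexity of distributed approximation of packing and covering integer linear programs. In: PODC (2023)
11. Erdős, P., Sachs, H.: Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe **12**, 251–257 (1963)
12. Feige, U., Vondrák, J.: Approximation algorithms for allocation problems: improving the factor of $1-1/e$. In: FOCS, pp. 667–676 (2006)
13. Fleischer, L.: Approximating fractional multicommodity flow independent of the number of commodities. SIAM J. Discrete Math. **13**(4), 505–520 (2000)
14. Garg, N., Könemann, J.: Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput. **37**(2), 630–652 (2007)
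15. Goemans, M.X., Pan, Y.: A better-than-3 approximation algorithm for demand matching via knapsack intersection LP and contention resolution. arXiv:2609.17932 (2026)
16. Gupta, M., Peng, R.: Fully dynamic $(1+\varepsilon)$-approximate matchings. In: FOCS (2013)
17. Halldórsson, M.M., Köhler, S., Rawitz, D.: Distributed approximation of $k$-service assignment. Distrib. Comput., doi:10.1007/s00446-017-0321-3 (2017)
18. Harris, D.G.: Distributed local approximation algorithms for maximum matching in graphs and hypergraphs. In: FOCS (2019)
19. Kuhn, F., Moscibroda, T., Wattenhofer, R.: Local computation: lower and upper bounds. J. ACM **63**(2) (2016); arXiv:1011.5470
20. Lee, E., Svensson, O., Thiery, T.: Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. arXiv:2409.17831 (2024)
21. Lotker, Z., Patt-Shamir, B., Rosén, A.: Distributed approximate matching. SIAM J. Comput. **39**(2), 445–460 (2009)
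22. Pan, Y., Goemans, M.X.: Bicriteria approximation algorithms for demand matching. arXiv:2608.04223 (2026)
23. Parekh, O.: Iterative packing for demand and hypergraph matching. In: IPCO, pp. 349–361 (2011)
24. Patt-Shamir, B., Rawitz, D., Scalosub, G.: Distributed approximation of cellular coverage. J. Parallel Distrib. Comput. **72**(3), 402–408 (2012)
25. Young, N.E.: Sequential and parallel algorithms for mixed packing and covering. In: FOCS (2001)
26. Almost tight bound for weighted $k$-set packing. arXiv:2612.06893 (2026)
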